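# FINITE REDUCTION OF STATE CONSTRAINTS FOR ALMOST EVERY BOUND UNDER AN ENTROPY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the multiplier of a state constraint $h(t,x(t))+w(t)\le 0$ looks like for almost every continuous bound $w$, in the sense of prevalence. Controls are essentially bounded, and $h$ is continuous and locally Lipschitz in $x$. We impose an entropy condition which holds, for instance, when $h$ is Hölder continuous in $t$ or linear in $x$. For almost every $w$, the constraint is then equivalent, on each bounded set of processes, to its restriction to one finite set of instants.

For Lipschitz data this gives an Euler-Lagrange inclusion whose measure is a finite sum of Dirac masses, and in which the subdifferential of $h$ is neither convexified nor enlarged by limits in time. For problems linear in the state, with bounded control and initial sets, it gives the bang-bang principle and existence of minimizers without convexity. In dimension at least two, the exponents in our regularity criteria for the finite reduction are sharp.

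**key words:** Optimal control, state constraints, Euler-Lagrange inclusion, prevalence, metric entropy, bang-bang principle.

## 1. Introduction

Consider the following family of problems, indexed by a continuous function $w:[0,1]\to\mathbb R$:

$$
(P_w)\qquad
\begin{aligned}
&\text{Minimize}\quad J(x,u):=\int_0^1L(t,x(t),u(t))\,dt+g(x(0),x(1))\\
&\text{subject to}\\
&\qquad \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. }t\in[0,1],\\
&\qquad x(0)\in C_0,\quad x(1)\in C_1,\\
&\qquad h(t,x(t))+w(t)\le0\quad\text{for all }t\in[0,1].
\end{aligned}
$$

A *process* consists of an absolutely continuous arc $x$ in $\mathbb R^n$ and an essentially bounded control $u$ in $\mathbb R^m$ satisfying the first line of constraints. It is *admissible* if it also satisfies the others.

De Pinho, Ferreira and Fontes [1] proved an Euler-Lagrange inclusion (ELI) for such problems, under a convexity hypothesis on the velocity sets. That hypothesis was removed in [2], and the Weierstrass condition was added in [3]. In these results the state constraint contributes to the costate the term

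$$
\int_{[0,t)}\gamma(s)\,\mu(ds),\qquad \gamma(s)\in\bar\partial h(s,\bar x(s))\quad\mu\text{-a.e.},
$$

where $\mu$ is a Radon measure carried by the active set and

$$
\bar\partial h(t,x)=\operatorname{co}\{\lim\zeta_i:\ \zeta_i\in\partial_xh(t_i,x_i),\ (t_i,x_i)\to(t,x)\}.\tag{1.1}
$$

A refinement allows only infeasible points $(t_i,x_i)$ in (1.1), but it keeps both the convex hull and the limit in time.

The structure of $\mu$ has mostly been studied for smooth data; see the survey [4]. There $\mu$ usually has a density along boundary arcs, and it may have infinitely many atoms [5]. However, the class treated in [1] consists of constraints that are merely continuous in $t$. Our question is what $\mu$ looks like for a typical member of this class.

We show that, under an entropy condition on $h$, for almost every $w$ *the state constraint reduces exactly to finitely many pointwise constraints*. The instants do not move with the trajectory: one finite set serves all the processes in a given bounded set. Hence $\mu$ has finite support, and both enlargements in (1.1) can be dropped. The bang-bang principle and Neustadt's existence theorem [6] for linear systems, which fail under state constraints, are recovered for almost every $w$. The reduction requires no controllability and no assumption on the order of the constraint.

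The closest earlier result we know is probabilistic. Abramson and Evans [7] showed that a Brownian path with linear drift meets its Lipschitz minorant in a discrete set, and they studied the same question for Lévy processes. Their method rests on stationary independent increments. We need a bound that survives the addition of an *arbitrary* continuous function, for a general metric on the time interval. Genericity results of other kinds are given in [8] for finite-dimensional programs and in [9] for existence under perturbation of the integrand, in the sense of category.

Our proof constructs a random bound to which a sharp peak can be added, at any instant, while multiplying probabilities by at most a constant. The single-scale form of this device is familiar from online learning [10] and differential privacy [11]. We combine the scales by chaining, in the manner of Dudley [12].

## 2. Preliminaries

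We write $\mathbb B$ for the closed unit ball, $a^+=\max\{a,0\}$, and $\mathcal C=C([0,1];\mathbb R)$. For $0<\alpha<1$, $c^\alpha$ is the closure of the Lipschitz functions in the Hölder space $C^{0,\alpha}([0,1])$. It is separable. The symbols $N_S$ and $\partial$ denote the limiting normal cone and the limiting subdifferential [13]. Thus $\overline{\operatorname{co}}\,N_S$ and, for Lipschitz functions, $\operatorname{co}\partial$ are Clarke's constructions. The Hamiltonian is

$$H_\lambda(t,x,p,u)=p\cdot f(t,x,u)-\lambda L(t,x,u).$$

A subset of a separable Banach space $Y$ is *prevalent* if it contains a Borel set $S$ for which there is a random element $W$ of $Y$ with

$$\mathbb P(\psi+W\in S)=1\qquad\text{for every }\psi\in Y.$$

A property holds for *almost every* element of $Y$ if it holds on a prevalent set. Prevalent sets are dense, and countable intersections of prevalent sets are prevalent. In finite dimension they are the sets of full Lebesgue measure [14, 15].

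Let $0<\rho<\infty$. An admissible process $(\bar x,\bar u)$ is a *local minimizer of radius $\rho$* if, for some $\varepsilon>0$, it minimizes $J$ among admissible processes with $\|x-\bar x\|_\infty\le\varepsilon$ and

$$u(t)\in U_\rho(t):=U(t)\cap(\bar u(t)+\rho\mathbb B)\quad\text{a.e.}$$

Small values of $\rho$ give the notion used in [1].

Since minimizers change with $w$, we state the hypotheses on bounded sets and not along a reference process.

**H1:** The functions $f$ and $L$ are Lebesgue measurable in $t$. There are an integrable function $K\ge1$ and constants $c_\rho$, $\rho>0$, such that, for a.e. $t$, the map $(f,L)(t,\cdot,\cdot)$ is bounded by $c_\rho K(t)$ and Lipschitz of rank $c_\rho K(t)$ on $\rho\mathbb B\times\rho\mathbb B$.

**H2:** The sets $U(t)$ are nonempty and closed, and the graph of $U$ is $\mathcal L\times\mathcal B$ measurable.

**H3:** The sets $C_0$ and $C_1$ are closed, and $g$ is locally Lipschitz.

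We shall use the following theorem of Clarke and de Pinho [16]; see also [3, Theorem 2.1].

**Proposition 2.1.** *Consider the problem without state constraint, with an endpoint condition $(x(0),x(1))\in C$, where $C$ is closed. Assume that H1 holds with $K$ constant, that H2 holds with the sets $U(t)$ in a fixed ball, and that $g$ is locally Lipschitz. Let $(\bar x,\bar u)$ minimize $J$ among admissible processes with $x$ uniformly close to $\bar x$. Then there exist $\lambda\ge0$ and an absolutely continuous $p$, not both zero, such that*

$$
\begin{gathered}
(-\dot p(t),0)\in\operatorname{co}\partial_{x,u}H_\lambda(t,\bar x(t),p(t),\bar u(t))-\{0\}\times\overline{\operatorname{co}}\,N_{U(t)}(\bar u(t))\quad a.e.,\\
H_\lambda(t,\bar x(t),p(t),\bar u(t))=\max_{u\in U(t)}H_\lambda(t,\bar x(t),p(t),u)\quad a.e.,\\
(p(0),-p(1))\in N_C(\bar x(0),\bar x(1))+\lambda\partial g(\bar x(0),\bar x(1)).
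\end{gathered}
$$

## 3. Main Results

Two hypotheses concern the state constraint.

**H4:** The function $h$ is continuous, and $h(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$.

Let $\mathcal N_R(\delta)$ be the least number of sets of diameter at most $\delta$ that cover $\{h(t,\cdot):t\in[0,1]\}$ in the space $C(R\mathbb B)$.

**HE:** For every $R>0$,

$$\sum_{j\ge1}\sqrt{2^{-j}\log\mathcal N_R(2^{-j})}<\infty .$$

**Proposition 3.1.** *Under H4, each of the following implies HE.*

*(a) For some $\beta>1$ and each $R$, one has $|h(t,x)-h(s,x)|\le C_R\,(\log(e/|t-s|))^{-\beta}$ for $x\in R\mathbb B$ and $s\ne t$.*

*(b) For some real $r>n$, the functions $h(t,\cdot)$ are bounded in $C^r$ on each ball, uniformly in $t$.*

*(c) $h(t,x)=\Phi(D(t),x)$, where $\Phi$ is locally Lipschitz and $D$ is a continuous function with values in a Euclidean space.*

*Proof.* In case (a), a uniform partition of $[0,1]$ gives $\log\mathcal N_R(\delta)=O(\delta^{-1/\beta})$. In case (b), the estimate of Kolmogorov and Tikhomirov [17] gives $O(\delta^{-n/r})$. In case (c), covering the range of $D$ gives $O(\log(1/\delta))$. The series converges in each case. □

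Given an integrable $K\ge1$, let $\mathcal X_R$ be the set of absolutely continuous arcs with $\|x\|_\infty\le R$ and $|\dot x(t)|\le RK(t)$ a.e. Under H1, the trajectories of any uniformly bounded set of processes lie in a single $\mathcal X_R$. Define

$$T_R(w)=\bigcup_{x\in\mathcal X_R}\ \operatorname*{arg\,max}_{t\in[0,1]}\ \big(h(t,x(t))+w(t)\big).$$

For $x\in\mathcal X_R$ we have

$$h(t,x(t))+w(t)\le0\ \text{ on }[0,1]\iff h(t,x(t))+w(t)\le0\ \text{ on }T_R(w).\tag{3.1}$$

Moreover, if $x$ satisfies the constraint, its active set lies in $T_R(w)$.

**Theorem 3.1.** *Let $K\ge1$ be integrable and assume H4.*

*(i) For almost every $w\in\mathcal C$, all the sets $T_R(w)$ are Lebesgue null.*

*(ii) If HE holds, then for almost every $w\in\mathcal C$ all the sets $T_R(w)$ are finite.*

*(iii) If $K$ is bounded, $h$ is locally Lipschitz in $(t,x)$ and $0<\alpha<1$, then for almost every $w\in c^\alpha$ all the sets $T_R(w)$ are finite.*

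Thus, for almost every bound, the measure in [1] is singular, and under HE it has finite support. In the latter case the necessary conditions themselves can be improved.

**Theorem 3.2.** *Assume H1–H4 and HE. The following holds for almost every $w\in\mathcal C$. If $(\bar x,\bar u)$ is a local minimizer of radius $\rho$ for $(P_w)$, then there exist instants $0=t_0<\dots<t_k=1$, numbers $\lambda,\mu_0,\dots,\mu_k\ge0$, vectors $\gamma_0,\dots,\gamma_k$ and an absolutely continuous $p$ such that*

$$\lambda+\|p\|_\infty+\textstyle\sum_i\mu_i>0,\tag{3.2}$$

$$(-\dot p(t),0)\in\operatorname{co}\partial_{x,u}H_\lambda(t,\bar x(t),q(t),\bar u(t))-\{0\}\times\overline{\operatorname{co}}\,N_{U(t)}(\bar u(t))\quad a.e.,\tag{3.3}$$

$$H_\lambda(t,\bar x(t),q(t),\bar u(t))=\max_{u\in U_\rho(t)}H_\lambda(t,\bar x(t),q(t),u)\quad a.e.,\tag{3.4}$$

$$(p(0),-q(1))\in N_{C_0}(\bar x(0))\times N_{C_1}(\bar x(1))+\lambda\partial g(\bar x(0),\bar x(1)),\tag{3.5}$$

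$$\gamma_i\in\partial_xh(t_i,\bar x(t_i)),\qquad \mu_i\big(h(t_i,\bar x(t_i))+w(t_i)\big)=0,\qquad 0\le i\le k,\tag{3.6}$$

*where*

$$q(t)=\begin{cases}p(t)+\sum_{t_i<t}\mu_i\gamma_i,&t<1,\\ p(1)+\sum_{i=0}^k\mu_i\gamma_i,&t=1.\end{cases}$$

Condition (3.6) can fail for particular bounds even when there is only one active instant. Take a constant $w\in(-1,1)$ and the planar problem

$$
(P1)\qquad
\begin{aligned}
&\text{Minimize}\quad\tfrac12\int_0^1|u(t)|^2\,dt\quad\text{subject to}\\
&\qquad\dot x=u\in\mathbb R^2,\quad x(0)=(-2,-1),\quad x(1)=(2,-1),\\
&\qquad-|x_1(t)|-x_2(t)+w\le0 .
\end{aligned}
$$

Every admissible arc meets the line $x_1=0$ at height at least $w$. The minimizer is therefore the broken line through $(0,w)$, traversed at constant speed, and it is active only at $t=1/2$. By (3.3), $q=\lambda\bar u$ a.e., so $q$ jumps at that instant by $(0,-4\lambda(1+w))$. But $\partial_xh$ consists there of the two vectors $(\pm1,-1)$. Hence (3.6) forces all the multipliers to vanish. The convex hull in (1.1) is indispensable for these bounds, although it is superfluous for almost every continuous one.

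## 4. Existence and Sufficiency for Linear Problems

Consider first the scalar problem

$$
(P2)\qquad\text{Minimize }\int_0^1-x(t)\,dt\quad\text{subject to}\quad\dot x=u\in U,\quad|x(0)|\le1,\quad x(t)+w(t)\le0,
$$

where $w\in C^1$, $\|w\|_\infty<1$ and $\|\dot w\|_\infty<1$. If $U=[-1,1]$, the minimizer is $-w$, and the constraint is active throughout. So $c^\alpha$ cannot be replaced by $C^1$ in Theorem 3.1(iii). If $U=\{-1,1\}$, the infimum is unchanged and is not attained.

We now show that this failure of existence is exceptional among continuous bounds. Suppose that

$$f(t,x,u)=A(t)x+b(t,u),\qquad L(t,x,u)=a(t)\cdot x+\ell(t,u).\tag{4.1}$$

The functions $g$ and $h$ need not be linear or convex. Put $V(t)=\{(b(t,u),\ell(t,u)):u\in U(t)\}$. A *relaxed arc* is a solution $(x,z)$ of

$$(\dot x,\dot z)\in(A(t)x,\,a(t)\cdot x)+\operatorname{co}V(t),\qquad z(0)=0,$$

and its cost is $z(1)+g(x(0),x(1))$.

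**Proposition 4.1.** *Assume H1–H4, HE and (4.1). Suppose that $C_0$ and the sets $U(t)$ lie in fixed balls. Then the following hold for almost every $w\in\mathcal C$.*

*(a) For each admissible relaxed arc there is an admissible process with the same endpoints and cost, for which $(b,\ell)(t,u(t))$ is an extreme point of $\operatorname{co}V(t)$ a.e.*

*(b) If an admissible relaxed arc exists, then $(P_w)$ has a global minimizer. Its value is the limit, as $\sigma\to\infty$, of the infima obtained by dropping the state constraint and adding $\sigma\int_0^1(h(t,x(t))+w(t))^+dt$ to the cost.*

*Proof.* By H1 and Gronwall's inequality, the $x$-components of the relaxed arcs issuing from $C_0$ lie in one set $\mathcal X_R$. Suppose that $T_R(w)$ is finite, and list $T_R(w)\cup\{0,1\}$ as $t_0<\dots<t_k$.

For a measurable, integrably bounded multifunction with nonempty compact convex values in a Euclidean space, the integral of any selection is also the integral of a selection of the extreme points [18]. Apply this on each $[t_{i-1},t_i]$ to $\Psi(t)^{-1}\operatorname{co}V(t)$, where $\Psi$ is the fundamental matrix of the linear system for $(x,z)$. Extreme points of $\operatorname{co}V(t)$ belong to $V(t)$, so Filippov's lemma supplies a control. The resulting pair $(x,z)$ agrees with the given relaxed arc at every $t_i$. It is admissible by (3.1). This proves (a).

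The relaxed arcs satisfying the endpoint conditions form a compact set in the uniform topology, on which the cost and the penalty are continuous. Hence the relaxed problem has a minimizer, and the relaxed penalized values converge to its cost. By (a), this cost is attained in $(P_w)$. Finally, each ordinary penalized value lies between the relaxed penalized value and $\min(P_w)$. □

Part (b) is a global form of the interim hypothesis IH of [1], obtained here without convexity of the velocity sets.

For convex problems, finitely many multipliers characterize optimality.

**Proposition 4.2.** *Assume H1–H3. Let $f=A(t)x+B(t)u$ and $h=D(t)x$, with $D$ continuous. Let $g$, $L(t,\cdot,\cdot)$, $U(t)$ and $C_0$ be convex, and let $C_1=\mathbb R^n$. For almost every $w\in\mathcal C$, an admissible process is a minimizer if and only if it satisfies (3.3), (3.5) and (3.6), for some finite set of instants and some multipliers with $\lambda=1$.*

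*Proof.* We use the computation of [1, Proposition 4.1]. Suppose that $(\bar x,\bar u)$ satisfies these conditions with some $\lambda\ge0$. Let $(x,u)$ be a process with $x(0)\in C_0$, and put $y=x-\bar x$. Convexity and (3.3) give

$$\lambda\big(L(t,x,u)-L(t,\bar x,\bar u)\big)\ge\dot p\cdot y+q\cdot\dot y\quad\text{a.e.}$$

The integral of the right side is $q(1)\cdot y(1)-p(0)\cdot y(0)-\sum_i\mu_iD(t_i)y(t_i)$. Using (3.5) and (3.6), we obtain

$$\lambda\big(J(x,u)-J(\bar x,\bar u)\big)\ge-\sum_i\mu_i\big(D(t_i)x(t_i)+w(t_i)\big).\tag{4.2}$$

Sufficiency follows.

For necessity, let $\phi(w)$ be the infimum of $\max_t(D(t)x(t)+w(t))$ over the processes with $x(0)\in C_0$. Either $\phi$ is identically infinite, or it is continuous and $\phi(w+c)=\phi(w)+c$ for constants $c$. Taking for $W$ a constant uniformly distributed in $[0,1]$, we see that $\phi(w)\ne0$ for almost every $w$.

Take such a $w$ for which Theorem 3.2 applies; HE holds by Proposition 3.1(c). If a minimizer exists, then $\phi(w)<0$, so some process satisfies the state constraint strictly. If $\lambda=0$, then (4.2) gives $\mu_i=0$ for all $i$. It follows that $p(1)=0$ and $-\dot p=A^Tp$, which contradicts (3.2). So we may normalize $\lambda=1$. □

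## 5. Proof of the Main Results

Steps 1–4 prove Theorem 3.1, and Step 5 proves Theorem 3.2. The sets $T_R(w)$ increase with $R$, and countable intersections of prevalent sets are prevalent. In Steps 1–4 we may therefore fix $R$.

**Step 1: We replace the trajectories by a metric on the time interval.**

Let $K_h>0$ be a Lipschitz rank for the functions $h(t,\cdot)$ on $R\mathbb B$, and set

$$d(s,t)=\max_{|x|\le R}|h(t,x)-h(s,x)|+K_hR\,\Big|\int_s^tK(\tau)\,d\tau\Big|.$$

This is a metric on $[0,1]$, and it is continuous on $[0,1]^2$. For $x\in\mathcal X_R$,

$$|h(t,x(t))-h(s,x(s))|\le d(s,t).\tag{5.1}$$

For $F\in\mathcal C$ define

$$Z(F)=\{t\in[0,1]:\ F(s)\le F(t)+d(s,t)\ \text{ for all }s\in[0,1]\}.$$

By (5.1), $T_R(w)\subset Z(w)$. So it suffices to study $Z$.

The set $\{(F,t):t\in Z(F)\}$ is closed. Hence $Z(F)$ is compact, and $\{F:Z(F)\cap Q\neq\emptyset\}$ is closed whenever $Q$ is. Testing with closed rational intervals shows that the cardinality and the Lebesgue measure of $Z(F)$ are Borel functions of $F$.

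**Step 2: We bound the expected cardinality of $Z$ for a suitable random function.**

Suppose that for each $j\ge1$ we have a cover $\mathcal Q_j$ of $[0,1]$ by $n_j$ closed sets, called *blocks*. Blocks of different levels are regarded as distinct. Each block $Q$ carries a continuous function $\varphi_Q:[0,1]\to[0,1]$ equal to $1$ on $Q$. Put $O_Q=\{\varphi_Q>0\}$. We require:

- **(B1)** Each block of level $j+1$ is contained in a block of level $j$.
- **(B2)** For each $j$, no point belongs to more than two of the sets $O_Q$, $Q\in\mathcal Q_j$.
- **(B3)** There is $\kappa>\operatorname{diam}_d[0,1]$ such that $\operatorname{diam}_dO_Q<\kappa2^{-j}$ for all $j$ and all $Q\in\mathcal Q_j$.

**Lemma 5.1.** *Assume (B1)–(B3), and let $a_j>0$ satisfy*

$$\sum_ja_j(1+\log n_j)<\infty,\qquad S:=\sum_j\frac{2^{-j}}{a_j}<\infty.\tag{5.2}$$

*Let the $\eta_Q$ be independent exponential random variables of mean $1$. Then the series*

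$$W=\sum_{j\ge1}a_j\sum_{Q\in\mathcal Q_j}\eta_Q\,\varphi_Q$$

*converges in $\mathcal C$ almost surely, and*

$$\mathbb E\,\#Z(\psi+W)\le2e^{2\kappa S}\qquad\text{for every }\psi\in\mathcal C.$$

*Proof.* By (B2), the $j$th term has norm at most $2a_j\max_{Q\in\mathcal Q_j}\eta_Q$. This maximum has expectation at most $1+\log n_j$, so the series converges almost surely.

Fix a level $l$ and a block $Q\in\mathcal Q_l$. Choose blocks $Q_1\supset\dots\supset Q_l=Q$ with $Q_j\in\mathcal Q_j$, and define the peak

$$\pi_Q=\sum_{j=1}^l\kappa2^{1-j}\varphi_{Q_j}.$$

We claim that, for $F\in\mathcal C$,

$$Z(F)\cap Q\ne\emptyset\quad\Longrightarrow\quad\operatorname{arg\,max}(F+\pi_Q)\subset O_Q.\tag{5.3}$$

Let $t\in Z(F)\cap Q$ and $s\notin O_Q$. Let $j$ be the least index with $s\notin O_{Q_j}$. Either $j=1$, or both $s$ and $t$ belong to $O_{Q_{j-1}}$. In both cases (B3) gives $d(s,t)<\kappa2^{1-j}$. All the functions $\varphi_{Q_i}$ equal $1$ at $t$, and $\varphi_{Q_j}(s)=0$. Therefore

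$$F(s)-F(t)\le d(s,t)<\kappa2^{1-j}\le\pi_Q(t)-\pi_Q(s).$$

So $s$ does not maximize $F+\pi_Q$, and (5.3) is proved.

If $\eta$ is exponential of mean $1$ and $c\ge0$, the density of $\eta+c$ is at most $e^c$ times the density of $\eta$. Adding $\pi_Q$ to $W$ amounts to increasing $\eta_{Q_j}$ by $\kappa2^{1-j}/a_j$ for $j=1,\dots,l$. By independence,

$$\mathbb P(W+\pi_Q\in E)\le e^{2\kappa S}\,\mathbb P(W\in E)$$

for every Borel set $E\subset\mathcal C$. The set $\{F:\operatorname{arg\,max}F\subset O_Q\}$ is open. Thus (5.3) yields

$$\mathbb P\big(Z(\psi+W)\cap Q\ne\emptyset\big)\le e^{2\kappa S}\,\mathbb P\big(\operatorname{arg\,max}(\psi+W)\subset O_Q\big).$$

The set of maximum points is nonempty. By (B2), at most two of the events on the right, for $Q\in\mathcal Q_l$, can occur together. Hence the number $X_l$ of blocks of level $l$ that meet $Z(\psi+W)$ satisfies $\mathbb EX_l\le2e^{2\kappa S}$.

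By (B3), two distinct points share no block of level $l$ once $l$ is large. Consequently $\#Z(\psi+W)\le\liminf_lX_l$, and Fatou's lemma completes the proof. □

**Step 3: We construct the blocks under HE and prove (ii).**

Let $\nu_j$ be the least number of sets of $d$-diameter at most $2^{-j}$ that cover $[0,1]$. Treating the two terms of $d$ separately gives

$$\nu_j\le\mathcal N_R(2^{-j-1})\,\big(1+2^{j+1}K_hR\|K\|_{L^1}\big).$$

By HE, $\sum_j\sqrt{2^{-j}\log\nu_j}<\infty$. Fix such a cover for each $j$.

Choose positive integers $m_1<m_2<\cdots$ such that $d(s,t)<2^{-j}$ whenever $|s-t|\le2^{-m_j}$. Call the closed dyadic intervals of length $2^{-m_j}$ the *cells* of level $j$. Label each such cell by a member of the $j$th cover that contains its midpoint. The *history* of a cell of level $j$ is the sequence of labels of the cells of levels $1,\dots,j$ that contain it.

A block of level $j$ is the union of all the cells of level $j$ with a given history. Then (B1) holds and $n_j\le\nu_1\cdots\nu_j$. With dist denoting the ordinary distance, put

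$$\varphi_Q(t)=\big(1-2^{m_j+1}\operatorname{dist}(t,Q)\big)^+,\qquad Q\in\mathcal Q_j.\tag{5.4}$$

A point lies in $O_Q$ exactly when its distance to the midpoint of some cell of $Q$ is less than $2^{-m_j}$. At most two midpoints are this close to a given point, which proves (B2). The midpoints of the cells of $Q$ lie in one member of the $j$th cover, so $\operatorname{diam}_dO_Q\le3\cdot2^{-j}$. This proves (B3).

Take $a_j=\big(2^j(1+\log n_j)\big)^{-1/2}$. Both series in (5.2) are then equal to

$$\sum_j\sqrt{2^{-j}(1+\log n_j)}\ \le\ \sum_j2^{-j/2}+\sum_i\sqrt{\log\nu_i}\,\sum_{j\ge i}2^{-j/2}\ <\ \infty .$$

By Lemma 5.1, $Z(\psi+W)$ is almost surely finite for every $\psi\in\mathcal C$. This proves (ii).

**Step 4: We prove (iii) and (i).**

In case (iii), inequality (5.1) holds with $d(s,t)=c|s-t|$ for a suitable $c>0$, and we use this metric. Take as blocks of level $j$ the dyadic intervals of length $2^{-j}$, with $\varphi_Q$ given by (5.4) for $m_j=j$. Conditions (B1)–(B3) hold, and (5.2) holds with $a_j=j^22^{-j}$.

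The $j$th term of $W$ is Lipschitz, and its $C^{0,\alpha}$ norm is at most $C2^{\alpha j}a_j\max_{Q\in\mathcal Q_j}\eta_Q$. The expectation of this bound is $O(j^32^{-(1-\alpha)j})$. Hence $W$ is a random element of $c^\alpha$, and Lemma 5.1 gives (iii).

For (i), return to the metric of Step 1 and the cells of Step 3, whose definition does not use HE. Divide each cell of level $j$ into $2^j$ equal closed pieces. As in (5.4), choose continuous functions $\varphi_{j,1},\dots,\varphi_{j,2^j}$ with values in $[0,1]$, at most two of them positive at any point, such that $\varphi_{j,i}=1$ on the $i$th piece of every cell. With independent exponential variables of mean $1$, put

$$W=\sum_j2^{-j}\sum_i\eta_{j,i}\,\varphi_{j,i}.$$

The series converges almost surely, as before.

Suppose that $Z(F)$ meets the $i$th piece of a cell $I$ of level $j$. Since $d<2^{-j}$ on $I\times I$, all the maximum points of $F+2^{-j}\varphi_{j,i}$ over $I$ lie in $\{\varphi_{j,i}>0\}$. Adding $2^{-j}\varphi_{j,i}$ to $W$ multiplies probabilities by at most $e$. Summing over $i$ as in Lemma 5.1, we find that the expected number of pieces of $I$ meeting $Z(\psi+W)$ is at most $2e$. The expected Lebesgue measure of $Z(\psi+W)$ is thus at most $2e\,2^{-j}$ for every $j$. This proves (i).

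**Step 5: We derive the necessary conditions.**

Let $w$ be such that all the sets $T_R(w)$ are finite, and let $(\bar x,\bar u)$ be a local minimizer of radius $\rho$. Choose $R$ so that $x\in\mathcal X_R$ for every process with $\|x-\bar x\|_\infty\le\varepsilon$ and $u(t)\in U_\rho(t)$. List $T_R(w)\cup\{0,1\}$ as $t_0<\dots<t_k$. By (3.1), the process $(\bar x,\bar u)$ remains a local minimizer when the state constraint is imposed only at these instants.

We now use the standard device of superposing the subintervals (see [19]). Let $\theta_i:[0,1]\to[t_{i-1},t_i]$ be the inverse of

$$t\mapsto\int_{t_{i-1}}^tK\Big/\int_{t_{i-1}}^{t_i}K .$$

Both $\theta_i$ and its inverse are absolutely continuous, and $\dot\theta_i\,K(\theta_i)$ is a.e. a positive constant.

Take as states $y_i=x\circ\theta_i$, for $1\le i\le k$, together with constant scalar states $z_0,\dots,z_k$. Take as controls $v_i=u\circ\theta_i\in U_\rho(\theta_i)$. The dynamics and the running cost are

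$$\dot y_i=\dot\theta_if(\theta_i,y_i,v_i),\qquad\dot z_i=0,\qquad\sum_i\dot\theta_iL(\theta_i,y_i,v_i).$$

They satisfy H1 with a constant in place of $K$. The endpoint cost is $g(y_1(0),y_k(1))$. The endpoint conditions are $z_i(0)=-w(t_i)$ for all $i$, and

$$
\begin{aligned}
&y_1(0)\in C_0,&&h(0,y_1(0))\le z_0(1),\\
&y_i(1)=y_{i+1}(0),&&h(t_i,y_i(1))\le z_i(1)\qquad(0<i<k),\\
&y_k(1)\in C_1,&&h(1,y_k(1))\le z_k(1).
\end{aligned}\tag{5.5}
$$

Proposition 2.1 gives $\lambda$, costates $p_i$ for the $y_i$, and constant costates $\mu_i$ for the $z_i$, not all zero.

The conditions in (5.5) for different instants involve disjoint groups of variables, so the endpoint set is a product. Every normal to the epigraph of $h(t_i,\cdot)$ at a point $(y,z)$ has the form $\mu(\gamma,-1)$, where

$$\mu\ge0,\qquad\gamma\in\partial_xh(t_i,y),\qquad\mu\,(h(t_i,y)-z)=0 .$$

In particular, no nonzero normal has last component zero. The intersection rule [13, Theorem 6.42] therefore applies to each line of (5.5). The transversality condition now yields $\mu_i\ge0$, vectors $\gamma_i$ satisfying (3.6), and

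$$p_{i+1}(0)=p_i(1)+\mu_i\gamma_i\qquad(0<i<k),\tag{5.6}$$

$$\big(p_1(0)-\mu_0\gamma_0,\ -p_k(1)-\mu_k\gamma_k\big)\in N_{C_0}(\bar x(0))\times N_{C_1}(\bar x(1))+\lambda\partial g(\bar x(0),\bar x(1)).\tag{5.7}$$

On $[t_{i-1},t_i]$ define

$$p=p_i\circ\theta_i^{-1}-\sum_{l<i}\mu_l\gamma_l .$$

By (5.6), $p$ is well defined and absolutely continuous on $[0,1]$. The corresponding function $q$ equals $p_i\circ\theta_i^{-1}$ on $(t_{i-1},t_i)$, and (5.7) becomes (3.5). If $\lambda$, $p$ and all the $\mu_i$ vanished, so would all the $p_i$. This gives (3.2).

The Hamiltonian of the superposed problem is $\sum_i\dot\theta_iH_\lambda(\theta_i,y_i,p_i,v_i)$, and its control set is a product. Its adjoint inclusion and its maximum condition thus split into one condition for each $i$. Dividing by $\dot\theta_i$ gives (3.3) and (3.4), because $U_\rho(t)$ and $U(t)$ have the same normal cone at $\bar u(t)$. Theorem 3.2 is proved. □

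## 6. Remarks

Hypothesis H4 alone does not give a finite reduction. The following example also shows that, for $n\ge2$, the thresholds $\beta>1$ and $r>n$ in Proposition 3.1 cannot be lowered if Theorem 3.1(ii) is to remain true.

**Proposition 6.1.** *Let $n\ge2$. There is a function $h$ satisfying H4 such that*

$$|h(t,x)-h(s,x)|\le\frac{C}{\log(e/|t-s|)},\qquad\sup_t\|h(t,\cdot)\|_{C^r}<\infty\quad\text{for all }r<n,$$

*and for which $\{w\in\mathcal C:T_1(w)\text{ is finite}\}$ is not prevalent.*

*Proof.* *Construction of $h$.* For $j\ge1$ put

$$\epsilon_j=2^{-j^2},\qquad M_j=2^{1/\epsilon_j},\qquad P_j=(j+1)2^{j+1}/\epsilon_j,$$

and divide $[0,1]$ into $M_j$ equal closed cells. There are $P_j$ families of cells with the following property: given one cell and at most $j$ others, some family contains the first and none of the others. Indeed, independent uniformly random families fail to have this property with probability at most $M_j^{j+1}(1-2^{-j-1})^{P_j}<1$.

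Let $E_{j,l}$ be the union of the cells in the $l$th family, and put

$$\vartheta_{j,l}(t)=\big(1-M_j\operatorname{dist}(t,E_{j,l})\big)^+,$$

with $\vartheta_{j,l}=0$ if the family is empty.

Choose disjoint balls $\Omega_j\subset\mathbb B$ of radius $2^{-j-2}$. In $\Omega_j$ choose $P_j$ disjoint balls with centres $x_{j,l}$ and radius $\sigma_j=c\,2^{-j}P_j^{-1/n}$, where $c>0$ depends only on $n$. Let $\chi$ be a smooth function supported in $\mathbb B$, with $0\le\chi\le1=\chi(0)$. Define

$$h(t,x)=\sum_j\epsilon_j\sum_{l=1}^{P_j}\vartheta_{j,l}(t)\,\chi\Big(\frac{x-x_{j,l}}{\sigma_j}\Big).$$

The $C^r$ norm in $x$ of the $j$th term is at most $C_r\epsilon_j\sigma_j^{-r}=2^{-(1-r/n)j^2+O(j)}$, which is summable for $r<n$. Taking $r=1$ gives H4.

For each $x$ at most one summand is nonzero. Moreover, for $0<\tau\le1$,

$$\epsilon_j\min\{1,M_j\tau\}\le\frac{\epsilon_j\log(eM_j)}{\log(e/\tau)}\le\frac{2}{\log(e/\tau)} .$$

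This gives the stated modulus in $t$.

*A consequence of finiteness.* Let $\mathcal G_k$ be the set of $F\in\mathcal C$ for which there are $t_1,\dots,t_k$ with

$$\max_t\big(h(t,x)+F(t)\big)=\max_{i\le k}\big(h(t_i,x)+F(t_i)\big)\qquad\text{for all }x\in\mathbb B.\tag{6.1}$$

These sets increase with $k$, and they are closed by compactness of $[0,1]^k$. Constant arcs in $\mathbb B$ belong to $\mathcal X_1$, so $\bigcup_k\mathcal G_k$ contains every $w$ for which $T_1(w)$ is finite.

Let $F\in\mathcal G_k$ and $j\ge3k$. We claim that

$$\{t:F(t)>\max F-\epsilon_j\}\ \text{ contains no }k+1\text{ points at mutual distances}\ge4/M_j.\tag{6.2}$$

Otherwise one of these points, say $t$, is at distance at least $2/M_j$ from all the $t_i$. At most $3k$ cells are at distance less than $1/M_j$ from some $t_i$, and none of them contains $t$. Hence, for some $l$, we have $\vartheta_{j,l}(t)=1$ and $\vartheta_{j,l}(t_i)=0$ for all $i$. At $x=x_{j,l}$, the left side of (6.1) then exceeds $\max F$, while the right side does not. This proves (6.2).

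*Use of Baire's theorem.* Suppose that $\bigcup_k\mathcal G_k$ is prevalent, and let $W$ be a random element witnessing this. The sets

$$\{\psi:\ \mathbb P(\psi+W\in\mathcal G_k)\ge3/4\}$$

are closed, by Fatou's lemma, and they cover $\mathcal C$. One of them contains a closed ball, with centre $\psi_0$ and radius $a_0>0$, say. Fix this $k$. Put $\Lambda=\max\{2k,40\}$, and choose $a>0$ with $4a\le a_0$ and $\Lambda\,2^{-1/(4a)}\le1/10$.

For $j\ge3k$, write $M=M_j$, $\epsilon=\epsilon_j$ and $\delta=2a/\log M$. Let $\phi_i(t)=(1-|Mt-8i|)^+$ for $0\le i\le M/8$. Define

$$V_j=\delta\sum_i\eta_i\phi_i,$$

where the $\eta_i$ are exponential of mean $1$, independent of one another and of $W$. The supports of the $\phi_i$ are at mutual distances at least $6/M$, and $\mathbb P(\|V_j\|_\infty>4a)\le1/M$. Therefore

$$\liminf_j\ \mathbb P(\psi_0+V_j+W\in\mathcal G_k)\ge3/4 .$$

We obtain a contradiction, by conditioning on $W$ and applying Fatou's lemma, once we show that

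$$\limsup_j\ \mathbb P(G+V_j\in\mathcal G_k)\le1/5\qquad\text{for every }G\in\mathcal C.\tag{6.3}$$

*Proof of (6.3).* Put $y_0=\max G$. Let $Y_i$ be the maximum of $G+V_j$ over the support of $\phi_i$, and let $\Sigma(y)=\sum_i\mathbb P(Y_i>y)$. The $Y_i$ are independent.

Each $Y_i$ is a nondecreasing function of $\eta_i$, Lipschitz of rank $\delta$, whose value at $0$ is at most $y_0$. Since $\eta_i$ is exponential, it follows that

$$\Sigma(y+\tau)\le e^{-\tau/\delta}\,\Sigma(y)\qquad\text{for }y\ge y_0,\ \tau\ge0.\tag{6.4}$$

For large $j$, a fixed positive fraction of the indices satisfy $G(8i/M)>y_0-a$. For these, $\mathbb P(Y_i>y_0)\ge e^{-a/\delta}=M^{-1/2}$. Hence $\Sigma(y_0)\ge\Lambda$ for large $j$. Since $\Sigma(y)\to0$ as $y\to\infty$, there is $y\ge y_0$ with

$$\Sigma(y)\ge\Lambda>\Sigma(y+\epsilon/2).$$

By (6.4),

$$\mathbb P\big(\max(G+V_j)>y+\epsilon\big)\le\Sigma(y+\epsilon)\le\Lambda e^{-\epsilon/(2\delta)}=\Lambda\,2^{-1/(4a)}\le1/10 .$$

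The number of indices with $Y_i>y$ has mean $\Sigma(y)\ge\Lambda\ge2k$, and its variance is at most its mean. By Chebyshev's inequality, this number is at most $k$ with probability at most $4/\Lambda\le1/10$. Outside these two events, $G+V_j$ violates (6.2). This proves (6.3). □

Proposition 6.1 concerns a reduction valid for all trajectories at once. It leaves open whether, under H4 alone, each individual minimizer has a finitely supported multiplier for almost every $w$.

Prevalence cannot be replaced by Baire category in Theorem 3.1(ii). Take $n=1$, $h(t,x)=x$ and $K=1$. Consider the set of $w$ for which some $k$ instants realize $\max(x+w)$ for all $x\in\mathcal X_1$. This set is closed. It contains no function that attains its maximum on a whole interval, as the arcs $x(s)=-|s-t|$ show. Such functions are dense, by truncation. The bounds for which $T_1(w)$ is finite thus form a set that is both prevalent and meagre.

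Finally, Step 2 uses the continuity of $\psi$ only for attainment of maxima and for the closedness and openness of the sets involved. These properties persist when $\psi$ is bounded and upper semicontinuous. Theorems 3.1(ii) and 3.2 therefore also hold for constraint functions $h(t,x)+\psi(t)$, with $h$ satisfying H4 and HE and with $\psi$ of this kind. This includes the discontinuous constraint used in [1, Section 6] to show that the integral penalty can fail.
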